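\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Norm}[1]{\Big\lVert#1\Big\rVert}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gr}{\operatorname{gr}}

\title{Semiparametric Information, Cotype 2, and Root-n Estimation in Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a finite semiparametric information bound is sufficient for root-n estimation. The model is convex, and the parameter is affine with values in a Banach space $W$. The answer depends on the geometry of $W$. If $W$ has cotype 2, a root-n consistent estimator exists if and only if the bound is finite throughout the model. The bound then controls the minimax risk at every sample size, and its upper envelope is the exact local minimax constant. No smoothness, entropy or compactness condition is needed. If $W$ fails cotype $q$ for some $q>2$, the best rate can be arbitrarily slow although the parameter is pathwise differentiable everywhere, with a tight efficient Gaussian and a uniformly finite bound. Thus, information decides root-n estimability in $L_p$ exactly for $p\le 2$. For parameters in $\ell_2(W)$ the dichotomy covers every Banach space: the worst ratio between the normalized minimax risk and the information bound is the squared cotype 2 constant of $W$, up to a factor $4e$.
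\end{abstract}

\section{Introduction}

Consider a sample of size $n$ from an unknown member $P$ of a model $\cP$, and a parameter $\psi(P)$ with values in a Banach space $W$. Semiparametric theory attaches to $P$ a Gaussian vector $G_P$, the best limit law available to regular estimators \citep{bkrw1993,vdvw1996}. The number $\E\norm{G_P}^2$ is the information bound. For a real parameter, it is the reciprocal of the semiparametric Fisher information, and it is finite exactly when the gradient belongs to the range of the adjoint score operator. \citet{vdv1991} proved this for models indexed by a Hilbert space. \citet{perez2026} proved it for models indexed by a normed space, and pointed out that the range condition carries over to $W$-valued parameters.

These results give necessary conditions for regular root-n estimation. One would like them to be sufficient too. In general they are not: \citet{ritov1990} show that the integral of the squared density has positive information and no root-n estimator. That functional is nonlinear. In contrast, many problems to which the range condition is applied are linear, in the sense that the model is convex and the parameter is affine. Mixing distributions, averages, and values of a density are of this kind. For real parameters, convex duality then turns lower bounds into estimators. To my knowledge, it was not known whether the information bound can be attained in this way when the parameter is a function, a measure or an operator.

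This paper shows that the answer is governed by the cotype of $W$. When $W$ has cotype 2, finiteness of the bound at every point of the model is necessary and sufficient for root-n estimation, and a sample mean attains the rate. This covers $L_p$ losses with $p\le2$, total variation, and the nuclear norm. In $L_p$ with $p>2$ and in the supremum norm, the Ritov--Bickel phenomenon appears without any nonlinearity: I construct mixture models in which all the conditions of efficiency theory hold and every estimator converges arbitrarily slowly. The same construction shows that attainability of the bound in $\ell_2(W)$ characterizes cotype 2.

The closest statistical results concern real parameters. \citet{barankin1949} and \citet{lecam1993} compute by duality the smallest local and minimax variances of unbiased estimators. \citet{donoho1991}, \citet{juditsky2009} and \citet{polyanskiy2019} show that two-point bounds are sharp for real affine functionals on convex models. The real-valued case of my upper bound is essentially contained in these papers, and I use the minimax argument of the last one. For vector parameters, \citet{juditsky2018} prove that linear estimators are minimax up to logarithmic factors under Gaussian noise, for a class of signal sets and norms that includes $\ell_p$ with $p\le2$. \citet{luedtke2024} construct efficient estimators of Hilbert-valued parameters under rate conditions on nuisance estimators. For a mean in $\ell_p$ with given covariance, \citet{adenali2026} find that the Gaussian rate fails only while $n$ is at most of order $p$. In the models below it fails for every fixed $p>2$, along a sequence $n\to\infty$, at a fixed distribution.

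On the probabilistic side, it is classical that pregaussian vectors in a space of cotype 2 obey the central limit theorem, and that Gaussian laws on such a space are images of Gaussian laws on a Hilbert space \citep{jain1977,chobanjan1977}. Those theorems deal with one law and one random vector. Here, the efficient influence function changes with $P$, so a single Hilbert space and a single estimator must be found for the whole model. Likewise, a counterexample must defeat all estimators and not just a sample mean. Mine uses the polynomial secret sharing scheme of \citet{shamir1979}, together with the familiar device of placing a sequence of hard problems inside one random distribution \citep{devroye1983,ritov1990}.

Section~\ref{sec:setup} fixes the framework and presents two examples. Section~\ref{sec:overview} describes the findings informally, and Section~\ref{sec:main} states them. Section~\ref{sec:applications} returns to the examples, and Section~\ref{sec:conclusion} closes. Proofs are collected in the Appendix.

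\section{Setup and motivating examples}\label{sec:setup}

A \emph{convex model} is a nonempty set $\cP$ of probability measures on $(\cX,\mathcal B)$ that is dominated by a $\sigma$-finite measure and closed under countable mixtures. Every dominated convex set that is closed in total variation qualifies. An \emph{affine parameter} is a bounded map $\psi$ from $\cP$ to a real Banach space $W$ such that $\psi(tP+(1-t)Q)=t\psi(P)+(1-t)\psi(Q)$ for $t\in[0,1]$. Boundedness extends this identity to countable mixtures. On the vector space $\cD\equiv\{c(P-Q)\colon c\ge0,\ P,Q\in\cP\}$ there is a unique linear map $\dot\psi$, the gradient, with $\dot\psi(P-Q)=\psi(P)-\psi(Q)$.

An estimator $\hat\psi_n$ is a strongly measurable function of $n$ independent draws from $P$. The parameter is \emph{root-n estimable} if some sequence of estimators has $\sqrt n\norm{\hat\psi_n-\psi(P)}$ bounded in probability under each fixed $P\in\cP$. Neither regularity nor uniformity is required. The minimax risk is
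\[
R_n\equiv R_n(\cP)\equiv\inf_{\hat\psi_n}\sup_{P\in\cP}\E_P\norm{\hat\psi_n-\psi(P)}^2 .
\]

The tangent space and the score operator at $P$ are
\[
\cT_P\equiv\{\alpha\in\cD\colon P\pm t\alpha\in\cP\text{ for some }t>0\},\qquad A_P\alpha\equiv d\alpha/dP .
\]
The score $A_P\alpha$ is bounded by $1/t$, and $A_P\colon\cT_P\to L_2(P)$ is one-to-one. Both $A_P$ and $\dot\psi$ are continuous for the norm $\inf\{1/t\colon P\pm t\alpha\in\cP\}$, which places the problem in the normed-space setting of \citet{perez2026}. Fisher information is the inner product $\langle\alpha,\alpha'\rangle_P\equiv\int A_P\alpha\,A_P\alpha'\,dP$, with norm $\norm{\cdot}_P$.

Let $U\subseteq\cT_P$ be a finite-dimensional subspace with orthonormal basis $(\alpha_j)$, and let $\xi_{P,U}\equiv\sum_j\gamma_j\alpha_j$, where the $\gamma_j$ are independent standard normal variables. The covariance of $\xi_{P,U}$ is the inverse information matrix of the submodel with directions $U$. The \emph{information bound} and its largest value are
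\[
\cV(P)\equiv\sup_U\E\norm{\dot\psi\,\xi_{P,U}}^2,\qquad \cV^*\equiv\sup_{P\in\cP}\cV(P).
\]
If $W=\mathbb R$, then $\cV(P)=1/\mathcal I(P)$, where $\mathcal I(P)\equiv\inf_\alpha\norm{\alpha}_P^2/|\dot\psi\alpha|^2$ is the semiparametric Fisher information.

The usual definition allows every path $P_t\in\cP$ that is mean-square differentiable at $P$, meaning that the densities satisfy $t^{-1}(\sqrt{p_t}-\sqrt p)\to u\sqrt p/2$ in $L_2$ as $t\downarrow0$, for a score $u\in L_2(P)$. The parameter is \emph{pathwise differentiable} if $t^{-1}(\psi(P_t)-\psi(P))\to Tu$ along all these paths, for a bounded operator $T$ on the closed span of the scores. It has a \emph{tight efficient Gaussian} if $G_P\equiv\sum_j\gamma_jTu_j$ converges in mean square for an orthonormal basis $(u_j)$ of that span. In this case, $\cV(P)\le\E\norm{G_P}^2$ by Jensen's inequality. The positive results below assume only that the smaller quantity $\cV(P)$ is finite. The main counterexample bounds the larger one.

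\begin{ex}[Mixing distribution]\label{ex:mix}
Let $(Q_s)_{s\in S}$ be known distributions indexed by a countable set of unobserved types. The data follow $Q_\lambda\equiv\sum_s\lambda_sQ_s$, where $\lambda$ belongs to a set $\Lambda$ of probability vectors that is closed under countable mixtures. If $\lambda$ is identified, $\psi(Q_\lambda)\equiv\lambda$ is an affine parameter in $\ell_p(S)$ for every $p\in[1,\infty]$. The range condition tells whether the information $\mathcal I_s(P)$ for a single weight $\lambda_s$ is positive. The question is whether these numbers also tell when the whole vector is root-n estimable.
\end{ex}

\begin{ex}[Average of a known transformation]\label{ex:mean}
Let $g\colon\cX\to W$ be strongly measurable, let $\cP$ be a convex model on which $\E_P\norm{g(X)}$ is bounded, and let $\psi(P)\equiv\E_P[g(X)]$. The model may incorporate known marginals, symmetries or bounds on the density. Such restrictions can make the information bound much smaller than the one in the unrestricted model. The question is whether some estimator realizes this gain.
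\end{ex}

\begin{notation}
I write $Pf$ for $\int f\,dP$, and $\norm{Y}_{L_2}\equiv(\E\norm Y^2)^{1/2}$ for a random vector $Y$. The letter $\gamma$ is reserved for Gaussian variables. The space $W$ has \emph{cotype} $q\in[2,\infty)$ if there is a $C<\infty$ such that
\[
\Big(\sum_i\norm{x_i}^q\Big)^{1/q}\le C\,\Norm{\sum_i\gamma_ix_i}_{L_2}
\]
for all finite families in $W$. The least such $C$ for $q=2$ is denoted by $C_W$, with $C_W=\infty$ if there is none. Hilbert spaces have $C_W=1$. The spaces $L_p$ and the Schatten classes have cotype 2 for $1\le p\le2$. For $2<p\le\infty$, their infinite-dimensional versions have no cotype $q<p$ \citep[see][Ch.~9]{ledoux1991}. The space $\ell_2(W)$ consists of the sequences in $W$ with $\norm{x}^2\equiv\sum_j\norm{x_j}^2<\infty$. It describes the estimation of several $W$-valued parameters under the sum of squared errors, and it has the same cotype 2 constant as $W$.
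\end{notation}

\section{Overview of the results}\label{sec:overview}

For every affine parameter in a convex model, with values in a space of cotype 2, I prove
\begin{equation}\label{eq:sandwich}
\cV^*\le\liminf_n nR_n\le\sup_n nR_n\le C_W^2\,\cV^*.
\end{equation}
In addition, $\cV^*$ is finite as soon as $\cV(P)$ is finite at each $P$, and $\cV^*=\infty$ rules out even pointwise root-n consistency. Local information calculations therefore decide root-n estimability. The factor $C_W^2$ disappears on small neighborhoods.

The role of cotype 2 can be seen as follows. At each $P$, the efficient influence function is an unbiased estimator whose variance is small at $P$. To exchange ``for each $P$ there is an estimator'' with ``there is an estimator for all $P$'', one needs a risk that is concave in $P$. The Gaussian quantity $\E\norm{G}^2$ is not concave in the covariance of $G$. The squared 2-summing norm is concave, and cotype 2 makes the two comparable.

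Without cotype 2, this exchange fails for all estimators, linear or not. In the counterexample, each observation either names the latent type, which is rare, or gives one point on the graph of a polynomial that encodes the type. The graphs give accurate estimators for the weights of any short list of types chosen in advance. The names give noisy estimators for all the other weights, and this noise is spread so thinly that its Gaussian counterpart has small norm. At each $P$, the efficient influence function uses the graphs for the types that are frequent under $P$. The sample, however, does not reveal which types those are.

\section{Information bounds and root-n estimation}\label{sec:main}

Unless stated otherwise, $\cP$ is a convex model and $\psi\colon\cP\to W$ is an affine parameter. The necessary condition comes first, since it holds in every Banach space.

\begin{prop}\label{prop:necessary}
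\begin{enumerate}
\item If $\cV(P)<\infty$ for every $P\in\cP$, then $\cV^*<\infty$.
\item It holds that $\liminf_n nR_n\ge\cV^*$.
\item If $\psi$ is root-n estimable, then $\cV^*<\infty$.
\end{enumerate}
\end{prop}

Part 2 is the classical local asymptotic minimax bound. Part 3 says that an infinite bound at one point forces every estimator to miss the root-n rate at some point, possibly a different one.

\subsection{Hilbert-valued parameters}

In a Hilbert space, variance is concave in the distribution, and the duality argument for real parameters applies.

\begin{prop}\label{prop:hilbert}
Let $\phi$ be an affine parameter with values in a Hilbert space $H$, whose information bound is at most $v<\infty$ on $\cP$. Then, there is a strongly measurable $h\colon\cX\to H$ such that, for every $P\in\cP$,
\[
Ph=\phi(P)\qquad\text{and}\qquad P\norm{h-\phi(P)}^2\le v .
\]
\end{prop}

Together with Proposition~\ref{prop:necessary}, this gives $\lim_n nR_n=\sup_n nR_n=\cV^*$ for Hilbert-valued parameters.

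\subsection{Spaces of cotype 2}

The general case is reduced to the preceding one by strengthening the loss. Let
\[
\cS(P)\equiv\sup\Big\{\sum_i\norm{\dot\psi\alpha_i}^2\colon \sum_i\langle\alpha_i,\alpha\rangle_P^2\le\norm\alpha_P^2\text{ for all }\alpha\in\cT_P\Big\},
\]
where the supremum runs over finite families in $\cT_P$. This is the squared 2-summing norm of $\dot\psi A_P^{-1}$. For a real parameter, continuity of the same operator is what characterizes positive information \citep[Prop.~4.1]{perez2026}.

\begin{prop}\label{prop:lift}
Let $W$ be any Banach space and suppose that $\cS^*\equiv\sup_P\cS(P)<\infty$. Then, there are a Hilbert space $H$, an operator $J\colon H\to W$ with $\norm J\le1$, a vector $x_0\in W$, and an affine parameter $\phi\colon\cP\to H$ such that $\psi=x_0+J\phi$ and the information bound of $\phi$ is at most $\cS^*$ on $\cP$. Consequently, $nR_n\le\cS^*$ for all $n$.
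\end{prop}

The point is that $H$ and $J$ do not depend on $P$. Under cotype 2, one has $\cS(P)\le C_W^2\cV(P)$, which leads to the first main result.

\begin{thm}\label{thm:positive}
Suppose that $W$ has cotype 2. The following are equivalent:
\begin{enumerate}
\item[(a)] $\cV(P)<\infty$ for every $P\in\cP$.
\item[(b)] $\psi$ is root-n estimable.
\item[(c)] $\sup_n nR_n<\infty$.
\item[(d)] There is an $f\colon\cX\to W$ with $\sup_PP\norm f^2<\infty$ such that, under every $P\in\cP$, $Pf=\psi(P)$ and $n^{-1/2}\sum_{i=1}^n(f(X_i)-\psi(P))$ converges in law to a tight Gaussian vector.
\end{enumerate}
Moreover, \eqref{eq:sandwich} holds, and $f$ can be chosen so that its sample mean has risk at most $C_W^2\cV^*/n$ for all $P$ and $n$.
\end{thm}

Locally, the cotype constant plays no role. Fix $P\in\cP$, and define the contamination neighborhoods within the model and the upper envelope of the bound by
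\[
\cP_\varepsilon\equiv\{(1-\varepsilon)P+\varepsilon Q\colon Q\in\cP\},\qquad \overline{\cV}(P)\equiv\lim_{\varepsilon\downarrow0}\sup_{Q\in\cP_\varepsilon}\cV(Q).
\]

\begin{thm}\label{thm:local}
If $W$ has cotype 2 and $\cV^*<\infty$, then, at every $P\in\cP$,
\[
\lim_{\varepsilon\downarrow0}\liminf_n nR_n(\cP_\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_n nR_n(\cP_\varepsilon)=\overline{\cV}(P).
\]
\end{thm}

\subsection{Spaces without cotype 2}\label{sec:negative}

The counterexample needs many separated vectors whose diffuse Gaussian combinations are small. Call a Banach space $B$ \emph{$(\tau,r)$-flat} if there is an $\eta>0$ such that, for every finite set $S$, some linear map $L\colon\ell_2(S)\to B$ satisfies the following, with $z_s\equiv Le_s$:
\begin{enumerate}
\item[(F1)] $\norm L\le1$.
\item[(F2)] $\norm{z_s-z_{s'}}\ge r$ for $s\ne s'$.
\item[(F3)] $\E\norm{\sum_s\sqrt{w_s}\gamma_sz_s}^2\le\tau$ whenever $0\le w_s\le\eta$ and $\sum_sw_s\le1$.
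\end{enumerate}

\begin{lma}\label{lma:flat}
\begin{enumerate}
\item If $B$ fails cotype $q$ for some $q>2$, it is $(\tau,1/2)$-flat for every $\tau>0$.
\item If $0<c<C_W^2$ and $0<r<1$, then $\ell_2(W)$ is $(1/c,r)$-flat.
\end{enumerate}
\end{lma}

The statistical building block depends on an integer $n\ge1$, a number $\delta\in(0,1/2]$, and a prime $N>n$. The set $S$ of types consists of the polynomials of degree at most $n$ over the field $\mathbb F_N$. The sample space is the disjoint union of $\mathbb F_N^2$ and $S$. Under $Q_s$, the observation is the label $s$ with probability $\delta$. Otherwise, it is a uniform point of the graph $\gr(s)\equiv\{(a,s(a))\colon a\in\mathbb F_N\}$. The labels identify the weights of any mixture $Q_w\equiv\sum_sw_sQ_s$.

\begin{lma}\label{lma:block}
Let $L\colon\ell_2(S)\to B$ satisfy (F1)--(F3), and let $N$ be so large that $2n/N+n^2/(\delta N^2)\le2\eta$.
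\begin{enumerate}
\item For all $w_s\ge0$ with $\sum_sw_s\le1$, there is a $B$-valued function $f_w$ on the sample space such that $Q_sf_w=z_s$ for every $s\in S$ and
\[
\Norm{\sum_x\sqrt{Q_w(x)}\,\gamma_xf_w(x)}_{L_2}\le2+\sqrt{\tau/\delta}.
\]
\item If $s$ is uniform on $S$, every estimator $\hat z$ based on at most $n$ draws from $Q_s$ satisfies
\[
\Pr(\norm{\hat z-z_s}\ge r/2)\ge(1-\delta)^n(1-1/N).
\]
\end{enumerate}
\end{lma}

If $\tau\le\delta$ and $n\delta$ is small, the information bound in this model is at most 9, while $n$ observations almost never locate the parameter. A sequence of such blocks gives the second main result.

\begin{thm}\label{thm:negative}
Let $B$ fail cotype $q$ for some $q>2$, or let $B=\ell_2(W)$ with $W$ not of cotype 2. For every positive sequence $\rho_n\to0$, there are a mixture model $\cP$ on a countable set, with unrestricted mixing distribution, and an affine parameter $\psi\colon\cP\to B$ such that:
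\begin{enumerate}
\item At every $P\in\cP$, $\psi$ is pathwise differentiable and has a tight efficient Gaussian with $\E\norm{G_P}^2\le1$. In particular, $\cV^*\le1$.
\item For every sequence of estimators, there is a $P\in\cP$ with
\[
\limsup_nP^n\big(\norm{\hat\psi_n-\psi(P)}>\rho_n\big)=1 .
\]
\end{enumerate}
\end{thm}

The difficulty cannot be seen in one-dimensional projections. By Proposition~\ref{prop:hilbert}, each $x^*\psi$ with $x^*$ in the unit ball of $B^*$ has minimax risk at most $1/n$.

The two directions combine into a characterization. Let $K(W)$ be the least $K\in[0,\infty]$ such that $nR_n\le K\cV^*$ for all $n$, all convex models, and all affine parameters in $\ell_2(W)$ with $0<\cV^*<\infty$.

\begin{thm}\label{thm:iff}
A Banach space $W$ has cotype 2 if and only if, in every convex model, every affine $\ell_2(W)$-valued parameter with an everywhere finite information bound is root-n estimable. Furthermore,
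\[
\frac{C_W^2}{4e}\le K(W)\le C_W^2 .
\]
\end{thm}

\section{Applications}\label{sec:applications}

\noindent\textbf{Example~\ref{ex:mix} (continued).}
Let $1\le p<\infty$, and let $\sigma_{s,U}^2$ be the variance of coordinate $s$ of $\dot\psi\xi_{P,U}$. Then, $\E\norm{\dot\psi\xi_{P,U}}_p^p=\E|\gamma_1|^p\sum_s\sigma_{s,U}^p$, and $\sigma_{s,U}^2$ increases to $1/\mathcal I_s(P)$ as $U$ grows. Moments of Gaussian norms are equivalent, so $\cV(P)$ is comparable to $(\sum_s\mathcal I_s(P)^{-p/2})^{2/p}$, with constants that depend only on $p$. By Theorem~\ref{thm:positive}, for $1\le p\le2$ the mixing distribution is root-n estimable in $\ell_p$ if and only if
\begin{equation}\label{eq:criterion}
\sum_s\mathcal I_s(P)^{-p/2}<\infty\qquad\text{for every }P\in\cP .
\end{equation}
This holds whatever the distributions $Q_s$ are. For $p>2$, condition \eqref{eq:criterion} remains necessary. However, it does not even imply uniform consistency.

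\begin{prop}\label{prop:lp}
There is a mixture model on a countable set, with unrestricted $\lambda$, in which $\psi(Q_\lambda)=\lambda$ has $\cV^*<\infty$ in $\ell_p$ for every $p\in(2,\infty]$, while $R_n\ge1/4$ for all $n$ in each of these norms.
\end{prop}

\medskip
\noindent\textbf{Example~\ref{ex:mean} (continued).}
Take first the model of all probability measures $Q\le2P_0$, with $P_0\norm g<\infty$. Its scores at $P_0$ are the bounded centered functions. Since $P_0$ is the midpoint of $Q$ and $2P_0-Q$, inequality \eqref{eq:mix} in the Appendix gives $\cV^*\le2\cV(P_0)$. For real $g$, $\cV(P_0)$ is the variance of $g$. Hence, the average is root-n estimable if and only if this variance is finite. This extends the impossibility drawn from zero information in \citet{perez2026} from regular estimators to all estimators. If $W$ has cotype 2, the only unbiased $f$ is $g$ itself, and Theorem~\ref{thm:positive} reduces to the central limit theorem for pregaussian vectors. In models with further restrictions, $f$ can differ from $g$, and the theorem shows that the gain promised by $\cV^*$ is realized up to the factor $C_W^2$.

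Now let $W=\ell_p$ with $2<p<\infty$. The coordinatewise median of means attains, up to a constant, the Gaussian bound computed from the covariance of $g$ \citep[Th.~3.3]{adenali2026}. The further gain promised by restrictions on the model can be out of reach. Indeed, the parameter built for Theorem~\ref{thm:negative} is the average of a known $g$ supported on the labels, with $\sup_PP\norm g\le1$.

\section{Conclusion}\label{sec:conclusion}

For affine parameters in convex models, the information bound decides root-n estimability whenever the loss is a norm of cotype 2. It gives no guarantee on the rate when the norm fails some cotype $q>2$. This settles the matter for all $L_p$ spaces and Schatten classes and for the supremum norm. One borderline case remains. If $W$ has every cotype $q>2$ but not cotype 2, the counterexample lives in $\ell_2(W)$, and I do not know whether one always exists in $W$ itself. Also, the estimator of Theorem~\ref{thm:positive} is obtained through a compactness argument, so its computation is a separate question.

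\begin{thebibliography}{99}
\small
\bibitem[Aden-Ali et~al.(2026)]{adenali2026} Aden-Ali, I., Cherapanamjeri, Y., H{\o}gsgaard, M.~M., Larsen, K.~G., and Zhivotovskiy, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.
\bibitem[Anderson(1955)]{anderson1955} Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176.
\bibitem[Barankin(1949)]{barankin1949} Barankin, E.~W. (1949). Locally best unbiased estimates. \emph{Ann. Math. Statist.}, 20:477--501.
\bibitem[Bickel et~al.(1993)]{bkrw1993} Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y., and Wellner, J.~A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\bibitem[Chobanjan and Tarieladze(1977)]{chobanjan1977} Chobanjan, S.~A. and Tarieladze, V.~I. (1977). Gaussian characterizations of certain Banach spaces. \emph{J. Multivariate Anal.}, 7:183--203.
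\bibitem[Devroye(1983)]{devroye1983} Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 62:475--483.
\bibitem[Diestel et~al.(1995)]{diestel1995} Diestel, J., Jarchow, H., and Tonge, A. (1995). \emph{Absolutely Summing Operators}. Cambridge University Press.
\bibitem[Donoho and Liu(1991)]{donoho1991} Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667.
\bibitem[Fan(1953)]{fan1953} Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47.
\bibitem[Halmos and Savage(1949)]{halmos1949} Halmos, P.~R. and Savage, L.~J. (1949). Application of the Radon--Nikodym theorem to the theory of sufficient statistics. \emph{Ann. Math. Statist.}, 20:225--241.
\bibitem[Jain(1977)]{jain1977} Jain, N.~C. (1977). Central limit theorem and related questions in Banach space. \emph{Proc. Sympos. Pure Math.}, 31:55--65.
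\bibitem[Juditsky and Nemirovski(2009)]{juditsky2009} Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37:2278--2300.
\bibitem[Juditsky and Nemirovski(2018)]{juditsky2018} Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. \emph{Math. Stat. Learn.}, 1:171--225.
\bibitem[Le~Cam(1993)]{lecam1993} Le~Cam, L. (1993). On the variance of estimates with prescribed expectations. Technical Report 393, Department of Statistics, University of California, Berkeley.
\bibitem[Ledoux and Talagrand(1991)]{ledoux1991} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Luedtke and Chung(2024)]{luedtke2024} Luedtke, A. and Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. \emph{Ann. Statist.}, 52. arXiv:2303.16711.
\bibitem[Maurey and Pisier(1976)]{maurey1976} Maurey, B. and Pisier, G. (1976). S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58:45--90.
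\bibitem[P\'erez-Izquierdo(2026)]{perez2026} P\'erez-Izquierdo, T. (2026). Semiparametric Fisher information in models parametrized by a normed space. arXiv:2604.00655.
\bibitem[Polyanskiy and Wu(2019)]{polyanskiy2019} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Ritov and Bickel(1990)]{ritov1990} Ritov, Y. and Bickel, P.~J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.}, 18:925--938.
\bibitem[Shamir(1979)]{shamir1979} Shamir, A. (1979). How to share a secret. \emph{Comm. ACM}, 22:612--613.
\bibitem[van~der Vaart(1991)]{vdv1991} van~der Vaart, A.~W. (1991). On differentiable functionals. \emph{Ann. Statist.}, 19:178--204.
\bibitem[van~der Vaart(1998)]{vdv1998} van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
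\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996} van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix
\section{Proofs}

The proofs use the following known results.
\begin{enumerate}
\item[(K1)] Let $Y$ and $Y'$ be centered Gaussian vectors in a finite-dimensional subspace of $W$, with the covariance of $Y'$ dominating that of $Y$. Then, $\Pr(\norm{Y'+x}>t)\ge\Pr(\norm Y>t)$ for all $x\in W$ and $t\ge0$ \citep{anderson1955}.

\item[(K2)] The moments of the norm of a centered Gaussian vector $Y$ are equivalent, with constants depending only on their orders \citep[Cor.~3.2]{ledoux1991}. By the Paley--Zygmund inequality, $\Pr(\norm Y^2\ge\E\norm Y^2/2)\ge c_0$ for a universal $c_0>0$.

\item[(K3)] Let $\Delta$ be a finite-dimensional simplex and $\mathcal C$ a convex set. Let $F\colon\Delta\times\mathcal C\to[0,\infty)$ be continuous and concave in its first argument and convex in its second. Then, $\inf_y\max_wF(w,y)=\sup_w\inf_yF(w,y)$ \citep{fan1953}. The supremum may be restricted to $w$ with positive entries, because $F((1-t)w+t\bar w,y)\ge(1-t)F(w,y)$ for the barycenter $\bar w$.

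\item[(K4)] Let $U$ be a Euclidean space and $T\colon U\to W$ an operator with squared 2-summing norm at most $a$. Then, $\norm{T\alpha}^2\le a\int\langle\alpha,\beta\rangle^2d\nu(\beta)$ for all $\alpha\in U$, for some probability measure $\nu$ on the unit ball of $U$. This is Pietsch's domination theorem \citep[Th.~2.12]{diestel1995}.

\item[(K5)] Let $B$ be infinite-dimensional, and let $p\in[2,\infty]$ be the infimum of its cotypes. For every finite set $S$, there is a linear $L\colon\ell_p(S)\to B$ with $\norm x_p/2\le\norm{Lx}\le\norm x_p$ \citep{maurey1976}.
\end{enumerate}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:necessary}}]
Suppose that $P\ge aQ$ as measures, with $a>0$, and that $U\subseteq\cT_P\cap\cT_Q$. Then, $\norm\alpha_P^2\le\norm\alpha_Q^2/a$ on $U$. Taking inverses, the covariance of $\xi_{P,U}$ dominates that of $\sqrt a\,\xi_{Q,U}$. If $P=aQ+(1-a)Q'$ with $Q,Q'\in\cP$, then also $\cT_Q\subseteq\cT_P$. By (K1),
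\begin{equation}\label{eq:mix}
\cV(aQ+(1-a)Q')\ge a\cV(Q).
\end{equation}
If $\cV^*=\infty$, choose $P_k$ with $\cV(P_k)\ge4^k$. Then, \eqref{eq:mix} gives $\cV(\sum_{k\ge1}2^{-k}P_k)=\infty$. This proves part 1.

The other parts rest on a Bayesian bound. Let $P,Q\in\cP$, let $U\subseteq\cT_Q$ be a nonzero finite-dimensional subspace, and let $\Theta$ be a bounded, open, convex and symmetric neighborhood of zero in $U$. Assume that $P+2\theta\in\cP$ and $P+\theta\ge aQ$ for all $\theta\in\Theta$. Draw $\theta$ uniformly from $\Theta$, and the data from $P+\theta$. I claim that all estimators satisfy
\begin{equation}\label{eq:bayes}
\liminf_n\Pr\big(\sqrt n\norm{\hat\psi_n-\psi(P+\theta)}>t\big)\ge\Pr\big(\sqrt a\norm{\dot\psi\xi_{Q,U}}>t\big).
\end{equation}
The densities $1+A_P\theta$ with respect to $P$ are affine in $\theta$ and take values in $[1/2,3/2]$. The submodel is thus mean-square differentiable at each $\theta_0\in\Theta$, with nonsingular information $\langle\cdot,\cdot\rangle_{P+\theta_0}$. The coordinates $\langle\theta,\alpha_j\rangle_P$ are the means of the bounded functions $A_P\alpha_j$, so there are uniformly consistent tests of $\theta_0$ against the complement of any neighborhood. The prior density is positive and continuous. These are the hypotheses of the Bernstein--von Mises theorem \citep[Th.~10.1]{vdv1998}. Under $\theta_0$, it says that the posterior law of $\sqrt n(\theta-\theta_0)$ is within $o_P(1)$, in total variation, of a data-dependent translate of the law of $\xi_{P+\theta_0,U}$. Since $\psi(P+\theta)=\psi(P)+\dot\psi\theta$, (K1) shows that the posterior probability of the event in \eqref{eq:bayes} is at least the right-hand side minus $o_P(1)$. Taking expectations, and integrating over $\theta_0$ with Fatou's lemma, proves the claim.

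For part 2, take $Q=P$ and $a<1$. The conditions hold for small enough $\Theta$. Integrating \eqref{eq:bayes} against $2t\,dt$ and using Fatou's lemma gives $\liminf_nnR_n\ge a\E\norm{\dot\psi\xi_{P,U}}^2$. Now take the supremum over $a$, $U$ and $P$.

For part 3, suppose that $\cV^*=\infty$. Choose $(P_k,U_k)$ with $\E\norm{\dot\psi\xi_{P_k,U_k}}^2\ge8^k$, and open balls $\Theta_k\subseteq U_k$ centered at zero with $P_k+2\Theta_k\subseteq\cP$. Let the $\theta_k$ be independent and uniform on $\Theta_k$, and draw the data from
\[
\mathbf P\equiv\sum_{k\ge1}2^{-k}(P_k+\theta_k)\in\cP .
\]
Both $\mathbf P$ and $\psi(\mathbf P)$ depend continuously on $(\theta_k)$, so the events below are measurable. Note that $\mathbf P\ge2^{-k-1}P_k$. Given $(\theta_j)_{j\ne k}$, inequality \eqref{eq:bayes} applies with $Q=P_k$, $\Theta=2^{-k}\Theta_k$ and $a=2^{-k-1}$. For any $t$, choose $k$ with $4^{k-1}>t^2$. By (K2) and Fatou's lemma,
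\[
\liminf_n\Pr\big(\sqrt n\norm{\hat\psi_n-\psi(\mathbf P)}>t\big)\ge c_0 .
\]
Let $m_t(P)\equiv\limsup_nP^n(\sqrt n\norm{\hat\psi_n-\psi(P)}>t)$. The reverse Fatou lemma gives $\E m_t(\mathbf P)\ge c_0$ for every $t$. If $\hat\psi_n$ were root-n consistent at every point, $m_t$ would decrease pointwise to zero as $t\to\infty$. This contradicts dominated convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:hilbert}}]
\emph{Finitely many distributions.} Take $P_1,\dots,P_m\in\cP$ and write $P_w\equiv\sum_iw_iP_i$ for $w$ in the simplex. Let $\mathcal C$ be the convex set of $h\in L_2(\sum_iP_i;H)$ with $P_ih=\phi(P_i)$ for all $i$. The function
\[
F(w,h)\equiv P_w\norm{h-\phi(P_w)}^2=P_w\norm h^2-\norm{\phi(P_w)}^2
\]
satisfies the conditions of (K3).

Let $w$ have positive entries. The span of the differences $P_i-P_w$ is contained in $\cT_{P_w}$. Take an orthonormal basis $(\alpha_j)$ of this span and put
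\[
h_w\equiv\phi(P_w)+\sum_j(A_{P_w}\alpha_j)\,\dot\phi\alpha_j .
\]
Scores are centered, so $P_ih_w=\phi(P_w)+\sum_j\langle P_i-P_w,\alpha_j\rangle_{P_w}\dot\phi\alpha_j=\phi(P_i)$. Thus, $h_w\in\mathcal C$. Also, $F(w,h_w)=\sum_j\norm{\dot\phi\alpha_j}^2\le v$. By (K3), for each $\varepsilon>0$, some $h\in\mathcal C$ has $P_i\norm{h-\phi(P_i)}^2\le v+\varepsilon$ for all $i$.

\emph{The whole model.} A dominated family is dominated by a countable mixture of its members \citep{halmos1949}. So, there is a $P_0\in\cP$ with $P\ll P_0$ for all $P\in\cP$. Define the convex sets
\[
\mathcal K(P,\varepsilon)\equiv\{h\in L_2(P_0;H)\colon P\norm{h-\phi(P)}^2\le v+\varepsilon,\ Ph=\phi(P)\}.
\]
They are closed. Indeed, a convergent sequence in $\mathcal K(P,\varepsilon)$ has a subsequence that converges $P_0$-almost surely, hence $P$-almost surely. Fatou's lemma preserves the variance bound, and boundedness in $L_2(P;H)$ gives convergence of the means. Being convex, the sets are weakly closed, and $\mathcal K(P_0,1)$ is weakly compact. The first step, applied to finite families that contain $P_0$, shows that all finite intersections are nonempty. Hence, some $h$ belongs to every $\mathcal K(P,\varepsilon)$.
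\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lift}}]
The aim is a quadratic form $q$ on $\cD$ such that
\begin{equation}\label{eq:form}
q(\alpha)\ge\norm{\dot\psi\alpha}^2\ \text{ for all }\alpha\in\cD,\qquad \E q(\xi_{P,U})\le\cS^*\ \text{ for all }(P,U).
\end{equation}

\emph{Finitely many submodels.} Take pairs $(P_i,U_i)$, $i\le m$, and write $\xi_i\equiv\xi_{P_i,U_i}$ and $U\equiv U_1+\dots+U_m$. Let $\mathcal C$ be the convex set of quadratic forms $q$ on $U$ with $q(\alpha)\ge\norm{\dot\psi\alpha}^2$, and let $F(w,q)\equiv\sum_iw_i\E q(\xi_i)$.

If $w$ has positive entries, $U\subseteq\cT_{P_w}$ for $P_w\equiv\sum_iw_iP_i$. The restriction of $\dot\psi$ to $(U,\norm\cdot_{P_w})$ has squared 2-summing norm at most $\cS^*$. By (K4), $\mathcal C$ contains a form
\[
q_w(\alpha)=\cS^*\int\langle\alpha,\beta\rangle_{P_w}^2\,d\nu(\beta),
\]
with $\nu$ a probability measure on the unit ball. Fix $\beta$ in that ball and let $u\equiv A_{P_w}\beta$. Then,
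\[
\langle\xi_i,\beta\rangle_{P_w}=\int u\,d\xi_i=\int u\,(A_{P_i}\xi_i)\,dP_i .
\]
By Bessel's inequality in $L_2(P_i)$, this variable has second moment at most $P_iu^2$. Therefore,
\[
\sum_iw_i\E\langle\xi_i,\beta\rangle_{P_w}^2\le\sum_iw_iP_iu^2=\norm\beta_{P_w}^2\le1,
\]
and $F(w,q_w)\le\cS^*$. By (K3), for each $\varepsilon>0$, some $q\in\mathcal C$ has $\E q(\xi_i)\le\cS^*+\varepsilon$ for all $i$.

\emph{The whole model.} Index these forms by $\iota=(\mathcal F,\varepsilon)$, where $\mathcal F$ is the finite set of pairs and $\varepsilon\in(0,1]$. Direct the indices by increasing $\mathcal F$ and decreasing $\varepsilon$. Each $\alpha=c(Q-Q')\in\cD$ belongs to $\cT_P$ for $P=(Q+Q')/2$, and $\norm\alpha_P\le2c$. Once $\mathcal F$ contains $(P,\mathbb R\alpha)$, the number $q_\iota(\alpha)$ is defined and is at most $4c^2(\cS^*+1)$. So, $q(\alpha)\equiv\lim_\iota q_\iota(\alpha)$ exists for all $\alpha$ along an ultrafilter that refines the direction. By polarization, $q$ is a quadratic form. It satisfies \eqref{eq:form}, because $\E q(\xi_{P,U})=\sum_jq(\alpha_j)$ involves only finitely many values of $q$.

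Let $H$ be the completion of $\cD/\{q=0\}$ under $\sqrt q$. By \eqref{eq:form}, $\dot\psi$ induces a contraction $J\colon H\to W$. Fix $P_0\in\cP$, let $x_0\equiv\psi(P_0)$, and let $\phi(P)$ be the class of $P-P_0$. Then, $\phi$ is bounded and affine, $\psi=x_0+J\phi$, and the information bound of $\phi$ is at most $\cS^*$. With $h$ from Proposition~\ref{prop:hilbert}, the sample mean of $x_0+Jh$ has risk at most
\[
\E_P\Norm{\frac1n\sum_{i=1}^nh(X_i)-\phi(P)}^2\le\frac{\cS^*}{n}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:positive}}]
Let $(\alpha_i)$ be a family allowed in the definition of $\cS(P)$, with span $U$. The covariance of $\sum_i\gamma_i\alpha_i$ is dominated by that of $\xi_{P,U}$. Cotype 2 and (K1) give
\[
\sum_i\norm{\dot\psi\alpha_i}^2\le C_W^2\E\Norm{\sum_i\gamma_i\dot\psi\alpha_i}^2\le C_W^2\cV(P).
\]
Hence, $\cS^*\le C_W^2\cV^*$.

Under (a), $\cV^*<\infty$ by Proposition~\ref{prop:necessary}. Take $f\equiv x_0+Jh$ from the preceding proof. Its sample mean has risk at most $C_W^2\cV^*/n$, which gives (c). The central limit theorem in Hilbert space holds for the square-integrable $h$, and $J$ is continuous, which gives (d). Each of (c) and (d) implies (b). Finally, Proposition~\ref{prop:necessary} shows that (b) implies (a) and supplies the lower bound in \eqref{eq:sandwich}.
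\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:local}}]
The sets $\cP_\varepsilon$ are convex models that increase with $\varepsilon$. Let $\varepsilon'<\varepsilon$, $Q\in\cP_{\varepsilon'}$, and $Q\pm t\alpha\in\cP$. Then, $(1-b)Q+b(Q\pm t\alpha)\in\cP_\varepsilon$ whenever $b>0$ and $(1-b)(1-\varepsilon')\ge1-\varepsilon$. So, $\cP_\varepsilon$ and $\cP$ have the same tangent space at $Q$. Proposition~\ref{prop:necessary}, applied to $\cP_\varepsilon$, now gives $\liminf_nnR_n(\cP_\varepsilon)\ge\overline\cV(P)$.

For the upper bound, write $\psi=x_0+J\phi$ as in Proposition~\ref{prop:lift}. Let $v(\varepsilon)$ be the supremum over $\cP_\varepsilon$ of the information bound of $\phi$, and let $v_0\equiv\lim_{\varepsilon\downarrow0}v(\varepsilon)<\infty$. Fix $\eta>0$ and $\varepsilon_0\in(0,1)$ with $v(\varepsilon_0)\le v_0+\eta$. Proposition~\ref{prop:hilbert} gives an $h$ that is unbiased for $\phi$ on $\cP_{\varepsilon_0}$, with variance at most $v_0+\eta$ there. It follows that $M\equiv\sup_{Q\in\cP}Q\norm h^2<\infty$. Let $Z_Q$ be a centered Gaussian vector in $H$ with the covariance of $h$ under $Q$.

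For $\varepsilon<\varepsilon_0$, pick $Q\in\cP_\varepsilon$ and a finite orthonormal family $(\alpha_j)$ in $\cT_Q$ with $\sum_j\norm{\dot\phi\alpha_j}^2\ge v_0-\eta$. These directions are tangent to $\cP_{\varepsilon_0}$, so unbiasedness gives $Q(h\,A_Q\alpha_j)=\dot\phi\alpha_j$. Thus, the remainder
\[
h-\phi(Q)-\sum_j(A_Q\alpha_j)\,\dot\phi\alpha_j
\]
is centered and uncorrelated with each $A_Q\alpha_j$, and its second moment is at most $2\eta$. Hence, $Z_Q$ has the law of $\sum_j\gamma_j\dot\phi\alpha_j+Z'$ with $\E\norm{Z'}^2\le2\eta$. Moreover, the covariance of $Z_Q$ dominates that of $\sqrt{1-\varepsilon}\,Z_P$. Jensen's inequality gives
\[
\sqrt{1-\varepsilon}\,\norm{JZ_P}_{L_2}\le\norm{JZ_Q}_{L_2}\le\cV(Q)^{1/2}+\sqrt{2\eta}.
\]
Letting $\varepsilon\downarrow0$ yields $\norm{JZ_P}_{L_2}\le\overline\cV(P)^{1/2}+\sqrt{2\eta}$.

Estimate $\psi$ by the sample mean of $x_0+Jh$. Under $P$, the sum $Y_n\equiv n^{-1/2}\sum_i(h(X_i)-\phi(P))$ converges in law to $Z_P$, and $\E\norm{Y_n}^2=\E\norm{Z_P}^2$. So, $\norm{Y_n}^2$ is uniformly integrable and $\norm{JY_n}_{L_2}\to\norm{JZ_P}_{L_2}$. A draw $X'$ from $(1-\varepsilon)P+\varepsilon Q$ can be obtained from $X\sim P$ by replacing it, with probability $\varepsilon$, by an independent draw from $Q$. Then, $\E\norm{h(X')-h(X)}^2\le4\varepsilon M$. As $H$ is a Hilbert space, the two centered and normalized sums differ by at most $2\sqrt{\varepsilon M}$ in $L_2$, for all $n$ and $Q$. Therefore,
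\[
\limsup_n\big(nR_n(\cP_\varepsilon)\big)^{1/2}\le\overline\cV(P)^{1/2}+\sqrt{2\eta}+2\sqrt{\varepsilon M}.
\]
Let $\varepsilon\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lma:flat}}]
\emph{Part 1.} The space $B$ is infinite-dimensional, and the index $p$ in (K5) exceeds 2. The map $L$ in (K5) satisfies (F1), and (F2) with $r=1/2$. Let $\bar p\equiv\min(p,4)$. For weights as in (F3),
\begin{equation}\label{eq:lp}
\E\Norm{\sum_s\sqrt{w_s}\gamma_se_s}_p^2\le\Big(\E|\gamma_1|^{\bar p}\sum_sw_s^{\bar p/2}\Big)^{2/\bar p}\le\sqrt3\,\eta^{1-2/\bar p}.
\end{equation}
This is at most $\tau$ for small $\eta$, whatever the size of $S$.

\emph{Part 2.} Choose $x_1,\dots,x_m\in W$ with $\sum_i\norm{x_i}^2=1$ such that $G\equiv\sum_i\gamma_ix_i$ has $\E\norm G^2<1/c$. Let $Y$ equal $\pm\sqrt m\,x_i$, with a uniform index and an independent uniform sign. Then, $\E\norm Y^2=1$, and $Y$ has the covariance of $G$. For independent copies $Y_j$, let
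\[
D\equiv\sup\Big\{\E\Norm{\sum_ja_jY_j}^2\colon (a_j)\text{ finite},\ \sum_ja_j^2=1\Big\}.
\]
One has $1\le D<\infty$, since $Y$ lives in a finite-dimensional space. Choose $(a_j)$ that attains at least $r^2D$, and set $Z\equiv D^{-1/2}\sum_ja_jY_j$. This vector is centered, takes finitely many values, has the covariance of $D^{-1/2}G$, and satisfies $\E\norm Z^2\ge r^2$.

Independent copies $(Z_s)_{s\in S}$ can be defined on a finite probability space $\Omega$, and $L_2(\Omega;W)$ embeds isometrically in $\ell_2(W)$. Define $Le_s\equiv Z_s\in L_2(\Omega;W)$. The definition of $D$, applied to the coefficients $b_sa_j$, gives $\E\norm{\sum_sb_sZ_s}^2\le\sum_sb_s^2$. This is (F1). Jensen's inequality gives $\E\norm{Z_s-Z_{s'}}^2\ge\E\norm{Z_s}^2\ge r^2$, which is (F2).

The left-hand side of (F3) equals $\E\norm{\sum_s\sqrt{w_s}\gamma_sZ_s}_W^2$. Adding independent centered summands does not decrease it, so it suffices to bound it when $\sum_sw_s=1$. Along any sequence of such weights with $\max_sw_s\to0$, the sum converges in law to $D^{-1/2}G$, by Lindeberg's theorem in the span of the $x_i$. Its fourth moments are bounded. Its second moment therefore converges to $\E\norm G^2/D<1/c$. Thus, (F3) holds for some $\eta>0$ that does not depend on $S$.
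\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lma:block}}]
\emph{Part 1.} Distinct polynomials in $S$ agree at no more than $n$ points, so $\kappa_{ss'}\equiv|\gr(s)\cap\gr(s')|/N\le n/N$ for $s\ne s'$. Let $S_+\equiv\{s\colon w_s>\eta\}$, which has at most $1/\eta$ elements. Define
\[
b_s(x)\equiv
\begin{cases}
\dfrac{1\{x\in\gr(s)\}}{1-\delta}-\dfrac1\delta\displaystyle\sum_{s'\ne s}\kappa_{ss'}1\{x=s'\}, & s\in S_+,\\[3ex]
1\{x=s\}/\delta, & s\notin S_+.
\end{cases}
\]
In both cases, $Q_{s'}b_s=1\{s=s'\}$. So, $f_w\equiv\sum_sb_sz_s$ satisfies $Q_sf_w=z_s$ for every $s$.

The Gaussian vector in the statement equals $\sum_s\zeta_sz_s$, where $\zeta_s\equiv\sum_x\sqrt{Q_w(x)}\gamma_xb_s(x)$. For $s\notin S_+$, $\zeta_s=\sqrt{w_s/\delta}\,\gamma_s$. By (F3), the sum over these types has $L_2$ norm at most $\sqrt{\tau/\delta}$. For $s\in S_+$,
\[
\E\zeta_s^2=Q_wb_s^2=\frac{w_s+\sum_{s'\ne s}\kappa_{ss'}w_{s'}}{1-\delta}+\frac1\delta\sum_{s'\ne s}\kappa_{ss'}^2w_{s'}\le2w_s+\frac{2n}N+\frac{n^2}{\delta N^2}.
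\]
This is at most $2w_s+2\eta$. By (F1), $\E\norm{\sum_{s\in S_+}\zeta_sz_s}^2\le\sum_{s\in S_+}\E\zeta_s^2\le4$. The triangle inequality completes the bound.

\emph{Part 2.} With probability at least $(1-\delta)^n$, no label is observed. On that event, the posterior of $s$ is uniform on the polynomials whose graphs contain the observed points. These are the solutions of at most $n$ consistent linear equations in $n+1$ coefficients, so there are at least $N$ of them. By (F2), at most one of them has $\norm{\hat z-z_s}<r/2$.
\end{proof}

The remaining proofs share one observation. Let $P$ be a distribution on a countable set, and let $\gamma(u)\equiv\sum_x\sqrt{P(x)}u(x)\gamma_x$ for $u\in L_2(P)$. Let $\Gamma$ be a mean-square limit of finite sums $\sum_x\gamma_xy_x$ with $y_x\in B$, and let $Tu\equiv\E[\Gamma\gamma(u)]$. For a finite or countable orthonormal family $(u_j)$,
\begin{equation}\label{eq:projection}
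\sum_j\gamma(u_j)Tu_j=\E\big[\Gamma\mid(\gamma(u_j))_j\big].
\end{equation}
The series converges in mean square by martingale convergence, and its $L_2$ norm is at most $\norm\Gamma_{L_2}$. In particular, if $TA_P=\dot\psi$ on $\cT_P$, then $\cV(P)\le\E\norm\Gamma^2$. This condition holds for $\Gamma=\sum_x\sqrt{P(x)}\gamma_xf(x)$ whenever $f$ is finitely supported and unbiased for $\psi$ on the model, since then $TA_P\alpha=\int f\,d\alpha=\dot\psi\alpha$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:negative}}]
By Lemma~\ref{lma:flat}, $B$ is $(\tau,1/2)$-flat for every $\tau>0$. Choose $n_1<n_2<\cdots$ with $\rho_{n_k}<4^{-k}/12$. For each $k\ge1$, take a block as in Lemma~\ref{lma:block}, with
\[
n=n_k,\qquad \delta=\tau=2^{-k}/n_k,\qquad r=1/2,\qquad N\ge2^k .
\]
This is possible because $\eta$ is fixed before $N$ and $S$. Make the sample spaces $\cX_k$ disjoint, and likewise the type sets $S_k$. Let $\cP$ consist of all mixtures $Q_\lambda$ over $\bigcup_kS_k$, and define
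\[
\psi_k(Q_\lambda)\equiv\sum_{s\in S_k}\lambda_sz_s,\qquad\psi\equiv\sum_k\frac{2^{-k}}3\psi_k .
\]
The labels identify $\lambda$, and $\norm{z_s}\le1$. So, $\psi$ is a well-defined affine parameter.

\emph{Part 1.} Fix $P=Q_\lambda$. Let $f_k$ be the function of Lemma~\ref{lma:block} for the weights $(\lambda_s)_{s\in S_k}$, extended by zero outside $\cX_k$. It satisfies $Qf_k=\psi_k(Q)$ for all $Q\in\cP$. The vector $\Gamma_k\equiv\sum_x\sqrt{P(x)}\gamma_xf_k(x)$ has $\norm{\Gamma_k}_{L_2}\le3$. Hence, the operator $T_ku\equiv P(f_ku)=\E[\Gamma_k\gamma(u)]$ has norm at most 3. Put
\[
\Gamma\equiv\sum_k\frac{2^{-k}}3\Gamma_k,\qquad T\equiv\sum_k\frac{2^{-k}}3T_k .
\]
Then, $\norm\Gamma_{L_2}\le1$ and $Tu=\E[\Gamma\gamma(u)]$.

The bound on $T_k$ holds at every point of the model. At the midpoint of $Q$ and $Q'$, it gives
\begin{equation}\label{eq:lipschitz}
\norm{\psi_k(Q)-\psi_k(Q')}\le3\norm{Q-Q'}_{(Q+Q')/2}\le6\Big(\sum_x\big(\sqrt{Q(x)}-\sqrt{Q'(x)}\big)^2\Big)^{1/2}.
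\end{equation}
Let $P_t$ be a mean-square differentiable path at $P$ with score $u$. For each $x$, $t^{-1}(P_t(x)-P(x))\to u(x)P(x)$. Since $f_k$ is finitely supported, $t^{-1}(\psi_k(P_t)-\psi_k(P))\to T_ku$. By \eqref{eq:lipschitz}, these quotients are bounded uniformly in $k$ and small $t$. Dominated convergence gives $t^{-1}(\psi(P_t)-\psi(P))\to Tu$. Finally, \eqref{eq:projection}, applied to an orthonormal basis of the closed span of the scores, shows that $G_P$ exists and that $\E\norm{G_P}^2\le1$.

\emph{Part 2.} Let the $s_k$ be independent and uniform on $S_k$, and draw the data from $\mathbf P\equiv\sum_k2^{-k}Q_{s_k}$. Then, $\psi(\mathbf P)=\sum_k4^{-k}z_{s_k}/3$. Take a sample of size $n_k$. Condition on $(s_j)_{j\ne k}$, and on the indices and values of the observations outside $\cX_k$. Conditionally, $s_k$ is still uniform, and the remaining data are at most $n_k$ draws from $Q_{s_k}$. An estimate of $\psi(\mathbf P)$ with error at most $\rho_{n_k}$ yields an estimate of $z_{s_k}$ with error less than $1/4$. By Lemma~\ref{lma:block},
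\[
\E\Big[\mathbf P^{n_k}\big(\norm{\hat\psi_{n_k}-\psi(\mathbf P)}\le\rho_{n_k}\big)\Big]\le n_k\delta+\frac1N\le2^{1-k}.
\]
These bounds are summable. So, the inner probability tends to zero for almost every realization of $\mathbf P$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iff}}]
Since $C_{\ell_2(W)}=C_W$, Theorem~\ref{thm:positive} gives the ``only if'' part and $K(W)\le C_W^2$. Theorem~\ref{thm:negative} with $\rho_n=n^{-1/4}$ gives the ``if'' part.

For the lower bound, fix $0<c<C_W^2$ and $0<r<1$. By Lemma~\ref{lma:flat}, $\ell_2(W)$ is $(1/c,r)$-flat. For $n\ge2$, take a block as in Lemma~\ref{lma:block} with $\delta=1/n$. Consider the model of all its mixtures, with $\psi(Q_w)\equiv\sum_sw_sz_s$. The lemma and \eqref{eq:projection} give
\[
\cV^*\le\big(2+\sqrt{n/c}\big)^2,\qquad R_n\ge\frac{r^2}4\Big(1-\frac1n\Big)^n\Big(1-\frac1N\Big).
\]
As $N>n$, letting $n\to\infty$ shows that $K(W)\ge r^2c/(4e)$. Now let $r\uparrow1$ and $c\uparrow C_W^2$.
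\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lp}}]
For $k\ge1$, take a block with $n=k$, $\delta=2^{-k}$, $\eta=2^{-k^2}$, and a prime $N_k>k$ as large as Lemma~\ref{lma:block} requires. Let $\cP$ consist of all mixtures over the disjoint union of the blocks. This model does not depend on $p$. By \eqref{eq:lp}, the identity $L\colon\ell_2(S_k)\to\ell_p(S_k)$ satisfies (F1)--(F3) with $r=1$ and $\tau_k=\sqrt3\cdot2^{-k^2(1-2/\bar p)}$. For $p>2$, the constant $M_p\equiv\sup_k(2+\sqrt{2^k\tau_k})^2$ is finite.

Fix $P=Q_\lambda$ and let $a_k\equiv\lambda(S_k)$. Let $f_k$ be the function of Lemma~\ref{lma:block} for the weights $(\lambda_s/a_k)_{s\in S_k}$, or for any weights if $a_k=0$, extended by zero. Then, $f_k$ is unbiased for the coordinates in $S_k$, and $\Gamma_k\equiv\sum_x\sqrt{P(x)}\gamma_xf_k(x)$ has $\E\norm{\Gamma_k}_p^2\le a_kM_p$. The $\Gamma_k$ have disjoint supports and $p>2$, so the squared norm of any sum of them is at most the sum of their squared norms. Thus, $\Gamma\equiv\sum_k\Gamma_k$ converges in mean square, and $\E\norm\Gamma_p^2\le M_p$. The identity $TA_P=\dot\psi$ holds on each block of coordinates. By \eqref{eq:projection}, $\cV(P)\le M_p$.

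For every $k\ge n$, part 2 of Lemma~\ref{lma:block}, applied to the coordinates in $S_k$, gives $R_n\ge\frac14(1-2^{-k})^k(1-1/N_k)$. Letting $k\to\infty$ shows that $R_n\ge1/4$.
\end{proof}

\end{document}
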